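# Pathwise Identification of Hammerstein Systems Observed Through an Unknown Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen's theorem on almost sure identification of Hammerstein systems with bounded iid input is extended to observations $z_k=G(y_k)+\xi_k$, where the sensor response $G$ may be unknown and nonmonotone. Estimates computed from a recursively updated table of means converge with probability one in three cases. 1) $G$ is known, continuous and strictly monotone, the linear part has finite order and nonzero gain, and the nonlinearity $f$ is bounded, measurable and nonconstant. This contains Chen's conclusions on the coefficients and on $f(u)$. 2) $G$ is unknown, nonconstant and real analytic, the order is finite, and $f$ is bounded and measurable. The system is then identifiable, up to the scale and offset of $f$, if and only if at least two coefficients are nonzero, $f$ has infinite essential range, and either $G$ is aperiodic or some coefficient is irrational. Here the algorithm needs a prior bound or a mild rate condition. 3) $G$ is unknown and continuous with level sets of measure zero, $f$ is continuous and nonconstant on an interval where the input density is bounded below, and the impulse response is summable with at least two nonzero terms. The coefficients, and $f$ on that interval up to scale and offset, are recovered without prior bounds.**

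***Index Terms*—Hammerstein system, nonparametric nonlinearity, quantized observation, strong consistency, unknown sensor.**

## I. Introduction

Consider the single-input–single-output Hammerstein system

$$y_{k+1}=\sum_{j=0}^{r}d_jf(u_{k-j}),\qquad d_0=1,\tag{1}$$

in which the function $f$ and the coefficients $d_j$ are unknown. The input $u_k$ is designed by the user. The output $y_k$ is seen only through

$$z_k=G(y_k)+\xi_k,\tag{2}$$

where $G$ is the mean response of the sensor and $\xi_k$ is noise. For example, a bounded device $h$ acting on a noisy output gives $z_k=h(y_k+e_k)$, which is (2) with $G(y)=Eh(y+e_k)$. Quantizers, saturating amplifiers and one-bit comparators are of this kind. Even when the device is known, $G$ is unknown if the law of $e_k$ is.

Chen [1], following an idea of Greblicki [2], treated $G(y)=y$ by stochastic approximation with kernels. His estimates of $d_j$ and $f(u)$ converge almost surely when $f$ is measurable, locally bounded and continuous at $u$, provided that $\sum_jd_j\ne0$ and $\rho\triangleq\operatorname{Cov}(u_1,f(u_1))\neq0$. Mu *et al.* [3] later allowed unknown orders and obtained strong rates and asymptotic normality. These results rely on the additivity of the observation in $f(u_k),f(u_{k-1}),\ldots$, which a nonlinear sensor destroys.

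For nonlinear sensors, the identification literature supplies other information. In [4], Hammerstein systems with quantized observations are identified with a parameterized $f$ and a known noise law. In [5], the system is nonparametric, but the user adjusts the threshold of a binary sensor. The Hammerstein–Wiener methods of [6] and [7] parameterize the output nonlinearity or its inverse. Unknown noise distributions are allowed in [8], for binary observations of a linear system.

The closest results come from statistics, where (1)–(2) is an additive model with an unknown link. Horowitz [9] and Horowitz and Mammen [10] give batch estimates with rates, assuming that the link and the components are several times differentiable. Matzkin [11] proves strong consistency for binary responses under shape restrictions. For continuous components and a strictly monotone link, uniqueness of the additive representation is classical [12]. To our knowledge, no earlier consistency theorem covers an unknown nonmonotone sensor together with the measurable nonlinearities of [1], or with $f$ and $G$ both merely continuous.

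This paper proves such theorems. Two limitations should be stated at once. First, replacing $f$ by $af+b$, $a\ne0$, can be compensated by a change of $G$. An unknown sensor therefore always hides the scale and offset of $f$. Second, although the data are processed recursively and are not stored, the estimates are read from a table by a global minimization, performed $O(\log n)$ times in $n$ samples. This costs more than the algorithms of [1], and we make no claim about its complexity.

Section II describes the algorithms. Section III treats measurable nonlinearities and gives the necessary and sufficient conditions for analytic sensors. Section IV treats sensors that are only continuous. Examples are given in Section V, and Section VI concludes.

## II. Estimation Algorithms

Let $\mathcal U$ be the $\sigma$-algebra generated by all inputs. The following conditions hold throughout.

**A1)** The inputs $u_k$, $k\in\mathbb Z$, are iid on $[-c,c]$, with law $\mu$ and density $p$. The function $f$ is measurable and bounded on $[-c,c]$, and $G$ is continuous. Moreover, $1\le r\le\infty$ and $\|d\|\triangleq\sum_j|d_j|<\infty$. A finite $r$ is a known upper bound for the order.

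**A2)** $E[\xi_k|\mathcal U]\to0$ a.s., and $|\operatorname{Cov}(\xi_k,\xi_l|\mathcal U)|\le c_{|k-l|}$ for constants with $\sum_{i\ge0}c_i<\infty$.

We call $u$ a *regular point* if $f$ is continuous at $u$ and $p$ is bounded below by a positive constant near $u$.

*Remark 1:* The assumptions of [1] imply A1), A2) and the regularity of $u$. Condition A2) also permits correlated noise whose law depends on the signal.

### A. The Recursion

Stage $m$ consists of the times $2^m\le k<2^{m+1}$. Put $r_m=r$ if $r<\infty$, and otherwise choose integers $r_m\to\infty$. Choose integers $q_m\ge2$ such that

$$q_m\to\infty,\qquad q_m^{\,r_m+1}\le2^{m/8}\quad\text{for large }m.\tag{3}$$

Divide a closed interval $I\subset[-c,c]$ into $q_m$ cells of equal length. A *box* is a product $B=A_0\times\cdots\times A_{r_m}$ of cells, and $\mu(B)=\prod_j\mu(A_j)$. Write $\varphi_k=(u_k,\ldots,u_{k-r_m})$.

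Each stage starts with $N(B)=Z(B)=0$ for all boxes. When $\varphi_k\in B$, update

$$N(B)\leftarrow N(B)+1,\qquad Z(B)\leftarrow Z(B)-\frac{Z(B)-z_{k+1}}{N(B)}.\tag{4}$$

Denote the values at the end of stage $m$ by $N_m(B)$ and $Z_m(B)$. The current estimates are those computed from the last completed stage. For finite $r$ and $q_m=m+2$, the table has $O((\log n)^{r+1})$ entries at time $n$.

### B. Estimates for a Measurable Nonlinearity

Let $r<\infty$ and $I=[-c,c]$. A *candidate* is a triple $\theta=(\delta,g,\Gamma)$, where $\delta\in\mathbb R^{r+1}$, $\delta_0=1$, and $g$ is constant on cells. Given a truncation bound $M=M_m$, we require $\max_j|\delta_j|\le M$ and the following.

- *Known sensor:* $|g|\le M$ and $\Gamma=G$. In this case we take $M_m=m+1$.
- *Unknown analytic sensor:* $|g|\le1$ and $\Gamma(y)=S(y/\|\delta\|)$ with $S\in\mathcal S_M$.

Here $\mathcal S_M$ consists of the functions that are holomorphic and bounded by $M$ on the open complex $1/M$-neighborhood of $[-1,1]$, and real at real points. It is compact in $C[-1,1]$ by Montel's theorem.

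Put $\ell(t)=\min\{1,|t|\}$ and $\pi_m(B)=2^{-m}N_m(B)$. Let $(\hat d_m,g_m,G_m)$ minimize

$$J_m(\theta)=\sum_B\pi_m(B)\,\ell\Big(Z_m(B)-\Gamma\Big(\sum_j\delta_jg(A_j)\Big)\Big),\tag{5}$$

and let $J_m^*$ be the minimum. The estimate $\hat f_m(u)$ minimizes

$$J_m^u(v)=\sum_{j=0}^r\ \sum_{B:\,u\in A_j}\pi_m(B)\,\ell\Big(Z_m(B)-G_m\Big(\hat d_{m,j}v+\sum_{i\ne j}\hat d_{m,i}g_m(A_i)\Big)\Big)\tag{6}$$

over the values $v$ allowed for $g$.

For a real analytic $G$, call $M$ a *valid bound* if $\max_j|d_j|\le M$ and $t\mapsto G(K\|d\|t)$ belongs to $\mathcal S_M$ for some $K>\sup|f|$. Every sufficiently large $M$ is valid. If no valid bound is known, we borrow the idea of expanding truncations from [1] and set

$$M_0=1,\qquad M_{m+1}=M_m+\mathbf 1_{[J_m^*>1/\log q_m]}.\tag{7}$$

### C. Estimates for a Continuous Nonlinearity

Here $r=\infty$ is allowed. A candidate is a pair $(\delta,g)$ with $\delta\in\mathbb R^{r_m+1}$ and $\delta_0=1$. The function $g$ is continuous on $I$ and linear on cells, with minimum $0$ and maximum $1$. The candidate assigns to each box the interval

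$$Y(B)=\Big\{\sum_j\delta_jg(x_j):x\in\overline B\Big\}.$$

Boxes with overlapping intervals should have similar readings, whatever the sensor. We therefore let $(\hat d_m,g_m)$ minimize

$$D_m(\delta,g)=\max\{|Z_m(B)-Z_m(B')|:Y(B)\cap Y(B')\ne\emptyset\}.\tag{8}$$

The minima in (5) and (6) exist by compactness, and (8) takes only finitely many values. All results hold for every choice of minimizers.

*Notation:* Let $X=(X_0,\ldots,X_{r_m})$ have independent coordinates with law $\mu$. The symbol $\mathsf E$ and the phrase "in probability" refer to $X$, with the sample path of the data held fixed. Put

$$F(x)=G\Big(\sum_{j\le r_m}d_jf(x_j)\Big),\qquad\beta_m=\max_{2^m\le k<2^{m+1}}\big|E[z_{k+1}|\mathcal U]-F(\varphi_k)\big|.$$

By A1) and A2), $\beta_m\to0$ a.s. If $r<\infty$ and $E[\xi_k|\mathcal U]=0$, then $\beta_m=0$. Let $\bar f_m$ and $\bar F_m$ be the $\mu$-averages of $f$ on cells and of $F$ on boxes, set to zero where the mass is zero. The letter $C$ denotes constants independent of $m$.

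## III. Strongly Consistent Estimates for a Measurable Nonlinearity

In this section the estimates are those of Section II-B.

**Theorem 1:** Assume A1), A2) and $r<\infty$. Let $G$ be known and strictly monotone, let $\sum_jd_j\ne0$, and let $f(u_1)$ not be a.s. constant. Then, with probability one, $\hat d_m\to d$ and $\hat f_m(u)\to f(u)$ at every regular point $u$.

*Remark 2:* For $G(y)=y$ this gives the conclusions of [1] on $d_j$ and $f(u)$. The condition $\rho\neq0$ is not needed, and one null set serves for all $u$.

For an unknown sensor we use the following conditions.

**B1)** $d_j\ne0$ for some $j\ge1$.

**B2)** The support $V$ of the law of $f(u_1)$ is infinite.

**B3)** $G$ is not periodic, or some $d_j$ is irrational.

**Theorem 2:** Assume A1), A2), B1)–B3) and $r<\infty$. Let $G$ be unknown, nonconstant and real analytic on $\mathbb R$. Suppose that either

a) $M_m\equiv M$ is a valid bound, or

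b) $M_m$ follows (7), and $\mathsf E|f(X_0)-\bar f_m(X_0)|+\beta_m=o(1/\log q_m)$ a.s.

Then, with probability one, $\hat d_m\to d$, and there are numbers $a_m,b_m$ with $\liminf_m|a_m|>0$ such that

$$\mathsf E\big(g_m(X_0)-a_mf(X_0)-b_m\big)^2\to0,\qquad\hat f_m(u)-a_mf(u)-b_m\to0\tag{9}$$

at every regular point $u$.

*Remark 3:* Case a) puts no further condition on $f$. Case b) needs no prior bound. It covers every $f$ of bounded variation and every piecewise Hölder $f$, when $p$ is bounded and $\beta_m=0$.

Normalization removes $a_m$ and $b_m$. If $\rho\ne0$, as in [1], then (9) gives

$$\frac{\hat f_m(u)-\mathsf Eg_m(X_0)}{\operatorname{Cov}(X_0,g_m(X_0))}\longrightarrow\frac{f(u)-Ef(u_1)}{\rho}\quad\text{a.s.}$$

If $\rho=0$, division by the standard deviation gives the standardized value of $f(u)$, up to a sign common to all $u$.

The conditions B1)–B3) are also necessary.

**Theorem 3:** Assume A1), A2) and $r<\infty$, and let $G$ be nonconstant and real analytic on $\mathbb R$. If one of B1)–B3) fails, there is another system $(\tilde d,\tilde f,\tilde G)$ of the same kind that, with the same input and noise, a.s. produces the same observations. For this system, either $\tilde d\ne d$, or $\tilde f$ is not $\mu$-a.e. an affine function of $f$. It can be chosen to preserve continuity at any one prescribed point.

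The proofs rest on three lemmas. The first holds for every $I$ and every $r\le\infty$. Call a box *heavy* if $\mu(B)\ge2^{-m/4}$.

**Lemma 1:** There is an event $\Omega_0$ of probability one on which $\beta_m\to0$ and, for large $m$ and all heavy boxes,

$$|2^{-m}N_m(B)-\mu(B)|\le2^{-m/8}\mu(B),\qquad|Z_m(B)-\bar F_m(B)|\le\beta_m+4\cdot2^{-m/8}.\tag{10}$$

*Proof:* Put $\chi_k=\mathbf 1_{[\varphi_k\in B]}$. Consider the following centered sums over stage $m$:

$$\sum_k(\chi_k-\mu(B)),\qquad\sum_k\chi_k\big(F(\varphi_k)-\bar F_m(B)\big),\qquad\sum_k\chi_k\big(\xi_{k+1}-E[\xi_{k+1}|\mathcal U]\big).$$

The first two have $r_m$-dependent terms with variances at most $C\mu(B)$. By A2), the conditional variance of the third is at most $C\sum_k\chi_k$. Since $r_m\le m$ for large $m$, each sum has variance at most $Cm2^m\mu(B)$.

By Chebyshev's inequality, the probability that one of them exceeds $2^{7m/8}\mu(B)$ in modulus is at most $Cm2^{-3m/4}/\mu(B)\le Cm2^{-m/2}$. There are at most $2^{m/4}$ heavy boxes. By the Borel–Cantelli lemma, a.s. no such excess occurs for large $m$. Since $Z_m(B)=\sum_k\chi_kz_{k+1}/\sum_k\chi_k$, (10) follows. □

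From now on we fix a sample path in $\Omega_0$. For a candidate of Section II-B, write $F_\theta(x)=\Gamma(\sum_j\delta_jg(x_j))$.

**Lemma 2:** Let $r<\infty$ and $I=[-c,c]$. Then $\bar f_m\to f$ and $\bar F_m\to F$ in mean, and, uniformly in $\theta$,

$$J_m(\theta)=\mathsf E\,\ell\big(\bar F_m(X)-F_\theta(X)\big)+O(\beta_m+2^{-m/8}).\tag{11}$$

If $u$ is regular and $A$ is its cell, then $J_m^u(v)/\mu(A)=L_m(v)+o(1)$ uniformly in $v$, where

$$L_m(v)=\sum_{j=0}^r\mathsf E\,\ell\Big(G\Big(d_jf(u)+\sum_{i\ne j}d_if(X_i)\Big)-G_m\Big(\hat d_{m,j}v+\sum_{i\ne j}\hat d_{m,i}g_m(X_i)\Big)\Big).\tag{12}$$

*Proof:* Averaging over a partition is a contraction in $L^1$. As the mesh tends to zero, the averages of a continuous function converge to it. Continuous functions are dense in $L^1$, so the first assertion follows.

By (3), the boxes that are not heavy have total $\mu$-mass at most $2^{-m/8}$. Both $\pi_m$ and $\mu$ have total mass one, so (10) gives

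$$\sum_B|\pi_m(B)-\mu(B)|\le4\cdot2^{-m/8}.$$

As $\ell$ is bounded and Lipschitz, (11) follows from (10).

At a regular point, $\mu(A)\ge1/(Cq_m)$ for large $m$. Also $q_m\le2^{m/16}$, since $r\ge1$. Replacing $\pi_m$ by $\mu$ and $Z_m$ by $\bar F_m$ thus changes $J_m^u(v)/\mu(A)$ by $O(\beta_m+q_m2^{-m/8})=o(1)$.

Consider the boxes of positive mass with $A_j=A$. By continuity of $f$ at $u$, $\bar F_m$ on these boxes is uniformly within $o(1)$ of the average of $F|_{x_j=u}$ over the remaining cells. That average converges in mean to $F|_{x_j=u}$, which gives (12). □

The next lemma is the main step. We count $0$ as a period. The periods of a nonconstant continuous function form a discrete subgroup of $\mathbb R$. Since $d_0=1$ and $r<\infty$, B3) is therefore equivalent to

$$d_jT\text{ is a period of }G\text{ for every }j\quad\Longrightarrow\quad T=0.\tag{13}$$

**Lemma 3:** Let $r<\infty$, let $G$ be nonconstant and analytic on $\mathbb R$, and assume B1) and B3). Let $\gamma\subset\mathbb R^2$ be compact, with infinite projection on the first axis. Suppose that $\tilde d_0=1$ and

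$$G\Big(\sum_jd_jv^{(j)}\Big)=\tilde G\Big(\sum_j\tilde d_jw^{(j)}\Big)\quad\text{whenever all }(v^{(j)},w^{(j)})\in\gamma,\tag{14}$$

where $\tilde G$ is analytic on an open interval containing all its arguments in (14). Then $\tilde d=d$, and $\gamma$ lies on a line $w=av+b$ with $a\ne0$. Moreover, $\tilde G(ay+b\sum_jd_j)=G(y)$ wherever the left side is defined.

*Proof:* Choose points $(v_n,w_n)\in\gamma$ converging to $(v_*,w_*)$, with $v_n\ne v_*$. Translate $\gamma$ and the arguments of $G,\tilde G$, and subtract a common constant from the two functions. We may then assume that $(v_*,w_*)=(0,0)$ and $G(0)=\tilde G(0)=0$. In each use of (14) below, the points not mentioned are $(0,0)$.

We have $\tilde G(w_n)=G(v_n)\ne0$ for large $n$, because the zeros of $G$ are isolated. Thus $\tilde G$ is nonconstant and $w_n\ne0$. In a punctured neighborhood of $0$, none of $G,G',\tilde G,\tilde G'$ vanishes. The identity

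$$G(d_jv_l)=\tilde G(\tilde d_jw_l)\tag{15}$$

with $l$ large shows that $d_j=0$ if and only if $\tilde d_j=0$.

Let $j\ge1$ with $d_j\ne0$, and fix a large $l$. Subtract (15) from

$$G(v_n+d_jv_l)=\tilde G(w_n+\tilde d_jw_l)$$

and let $n\to\infty$. This gives

$$\lim_{n\to\infty}\frac{w_n}{v_n}=\frac{G'(d_jv_l)}{\tilde G'(\tilde d_jw_l)}\triangleq a\ne0.$$

The left side shows that $a$ depends on neither $j$ nor $l$. Rescaling $w$ and the argument of $\tilde G$, we may assume $a=1$. With $t_l=d_jv_l$ and $\tilde t_l=\tilde d_jw_l$, we now have, for large $l$,

$$G(t_l)=\tilde G(\tilde t_l),\qquad G'(t_l)=\tilde G'(\tilde t_l).\tag{16}$$

Since $G(v_n)=\tilde G(w_n)$ and $w_n/v_n\to1$, the two functions have the same leading Taylor term $\kappa t^\sigma$ at zero. Both $G/G'$ and $\tilde G/\tilde G'$ are asymptotic to $t/\sigma$. Hence (16) implies $\tilde t_l/t_l\to1$, that is, $\tilde d_j=d_j$. This proves $\tilde d=d$.

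Fix one such $j$, which exists by B1). Near zero write $G=\kappa R^\sigma$ and $\tilde G=\kappa\tilde R^\sigma$, where $R$ and $\tilde R$ are analytic, vanish at zero and have derivative one there. Then $\psi=\tilde R^{-1}\circ R$ is analytic near zero, and $G=\tilde G\circ\psi$.

For large $l$, the numbers $\psi(t_l)$ and $\tilde t_l$ have the same sign and the same image under $\tilde G$. They are equal, since $\tilde G$ is strictly monotone on each side of zero near zero. Now (16) gives $\psi'(t_l)=1$. The nonzero points $t_l$ tend to zero, so $\psi$ is the identity. It follows that $w_l=v_l$ for large $l$, and that $\tilde G=G$ on the whole interval where $\tilde G$ is defined.

Finally, let $(v,w)\in\gamma$ and $0\le j\le r$. By B1) there is $i\ne j$ with $d_i\ne0$. By (14),

$$G(d_jv+d_iv_l)=G(d_jw+d_iv_l)\quad\text{for large }l.$$

The identity theorem shows that $d_j(w-v)$ is a period of $G$. This holds for every $j$, so $w=v$ by (13). Undoing the normalizations completes the proof. □

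*Proof of Theorem 1:* The candidate $(d,\bar f_m,G)$ is admissible for large $m$, so $J_m^*\to0$ by Lemma 2. The same lemma then gives $G(\sum_j\hat d_{m,j}g_m(X_j))\to F(X)$ in probability. Since $G$ is strictly monotone and $f$ is bounded,

$$\sum_j\hat d_{m,j}g_m(X_j)\to\sum_jd_jf(X_j)\quad\text{in probability}.\tag{17}$$

Replace $X_j$ in (17) by an independent copy $X'$ and subtract. This yields

$$\hat d_{m,j}\big(g_m(X_j)-g_m(X')\big)\to d_j\big(f(X_j)-f(X')\big)\quad\text{in probability}.\tag{18}$$

For $j=0$, the weak symmetrization inequality gives $g_m-f-b_m\to0$ in probability, where $b_m$ is a median of $(g_m-f)(X_0)$. Since $f(X_j)\ne f(X')$ with positive probability, (18) then gives $\hat d_{m,j}\to d_j$ for every $j$. Returning to (17), we get $b_m\sum_j\hat d_{m,j}\to0$, and hence $b_m\to0$.

At a regular point we therefore have $L_m(f(u))\to0$. By Lemma 2, $L_m(\hat f_m(u))\to0$ as well. The term $j=0$ of (12) and strict monotonicity give $\hat f_m(u)\to f(u)$. □

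*Proof of Theorem 2:* If $M_m$ is valid, then $(d,\bar f_m/K,G(K\,\cdot))$ is admissible. Since $G$ is locally Lipschitz, (11) and Jensen's inequality give

$$J_m^*\le C\big(\mathsf E|f(X_0)-\bar f_m(X_0)|+\beta_m+2^{-m/8}\big).\tag{19}$$

In case a) this tends to zero. In case b), suppose that $M_m\to\infty$. Then (19) eventually applies, and its right side is $o(1/\log q_m)$. This stops the recursion (7), a contradiction. Thus $M_m$ is eventually constant, and (7) shows that $J_m^*\le1/\log q_m$ for large $m$.

In both cases, then, $M_m$ is eventually a constant $M$, and Lemma 2 gives

$$\mathsf E\,\ell\Big(F(X)-G_m\Big(\sum_j\hat d_{m,j}g_m(X_j)\Big)\Big)\to0.\tag{20}$$

The functions $g_m$ are not known to be relatively compact, so we pass to joint laws, as in the method of Young measures. Write $G_m(y)=S_m(y/\|\hat d_m\|)$. Every subsequence has a further subsequence along which

- $\hat d_m\to\tilde d$;
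- $S_m\to S\in\mathcal S_M$ uniformly on $[-1,1]$;
- the law of $(f(X_0),g_m(X_0))$ converges weakly to a compactly supported law $\nu$.

Put $\tilde G(y)=S(y/\|\tilde d\|)$ and $\gamma=\operatorname{supp}\nu$. The first projection of $\gamma$ is $V$, which is infinite. As the $X_j$ are independent, (20) shows that the equality in (14) holds $\nu^{\otimes(r+1)}$-a.e. By continuity it holds on all of $\gamma^{r+1}$.

Lemma 3 now gives $\tilde d=d$ and a line $w=av+b$, $a\neq0$, containing $\gamma$. Consequently $g_m\to af+b$ in mean square along the subsequence.

Let $u$ be regular. Then $f(u)\in V$, so $af(u)+b\in[-1,1]$ is admissible in (6). By the last assertion of Lemma 3, $L_m(af(u)+b)\to0$. Hence $L_m(\hat f_m(u))\to0$.

Write any limit point of $\hat f_m(u)$ along the subsequence as $at+b$. Passing to the limit in (12), we obtain, for every $j$,

$$G\Big(d_jf(u)+\sum_{i\ne j}d_iv^{(i)}\Big)=G\Big(d_jt+\sum_{i\ne j}d_iv^{(i)}\Big)\quad\text{for all }v^{(i)}\in V.$$

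By B1) and B2), the sum over $i\ne j$ ranges over an infinite bounded set. Thus $d_j(t-f(u))$ is a period of $G$ for every $j$, and $t=f(u)$ by (13).

Let $a_m,b_m$ be the least squares coefficients of $g_m(X_0)$ on $f(X_0)$. Along the subsequence they converge to $a,b$. Since the original subsequence was arbitrary, $\hat d_m\to d$, $\liminf|a_m|>0$ and (9) hold for the whole sequence. □

*Proof of Theorem 3:* It suffices to keep $F$ unchanged almost everywhere.

Suppose that $V$ is finite. Keep $f$, and change $d_1$ slightly to obtain $\tilde d\ne d$. Sums $\sum_jd_jv^{(j)}$, $v^{(j)}\in V$, that were distinct remain distinct. The old sum is thus a function of the new one on a finite set. Interpolation gives a nonconstant polynomial $\tilde G$ that reproduces $F$.

Suppose that $V$ is infinite and B1) fails. Take $\tilde f=\sinh f$ and $\tilde G=G\circ\sinh^{-1}$. An affine function agrees with $\sinh$ at no more than three points, so $\tilde f$ is not affine in $f$.

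Suppose that $V$ is infinite and B3) fails. Choose $T\ne0$ such that every $d_jT$ is a period of $G$. Choose a set $W$ at positive distance from the prescribed point, with $\mu(W)>0$ so small that $f$ is not a.e. constant outside $W$. Then $\tilde f=f+T\mathbf 1_W$ reproduces $F$. An affine relation between $\tilde f$ and $f$ would have to be the identity because of the values outside $W$, and the identity fails on $W$. □

## IV. Strongly Consistent Estimates for a Continuous Sensor

We now drop analyticity, the finite order and all prior bounds, and use the estimates of Section II-C. In exchange, $f$ must be continuous on $I$. Example 3 below shows that continuity cannot simply be omitted.

Let $\mathcal Y=\{y:|y|\le\|d\|\sup|f|\}$. Let $\omega_G$ and $\omega_f$ be the moduli of continuity of $G$ on $\mathcal Y$ and of $f$ on $I$. Define

$$Q(\eta)=\sup_t\operatorname{Leb}\{y\in\mathcal Y:|G(y)-t|\le\eta\},$$

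$$\varepsilon_m=\beta_m+4\cdot2^{-m/8}+\omega_G\big(\|d\|\,\omega_f(|I|/q_m)\big).$$

**Theorem 4:** Assume A1), A2) and B1), with $r\le\infty$. Suppose that every level set of $G$ in $\mathcal Y$ has Lebesgue measure zero. Let $f$ be continuous and nonconstant on $I$, and let $p\ge p_0>0$ on $I$. Put $f^\circ=(f-\min_If)/(\max_If-\min_If)$. Then, with probability one, for all large $m$,

$$\max_{j\le r_m}|\hat d_{m,j}-d_j|+\min\Big\{\sup_I|g_m-f^\circ|,\ \sup_I|g_m-(1-f^\circ)|\Big\}\le C\,Q(6\varepsilon_m),\tag{21}$$

and the right side tends to zero.

*Remark 4:* Both $f$ and $G$ may be nowhere differentiable and monotone on no interval. The choice between $f^\circ$ and $1-f^\circ$ is the unavoidable sign of the scale.

The bound also gives rates. Let $r<\infty$ and $\beta_m=0$. Let $f$ be Hölder with exponent $s\le1$, let $G$ be Lipschitz, and let $Q(\eta)\le C\eta^\alpha$ with $\alpha>0$. With $q_m=\lfloor2^{m/(8r+8)}\rfloor$ for large $m$, the error at time $n$ is $O(n^{-\alpha s/(8r+8)})$ a.s. We do not claim that this exponent is optimal.

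The proof replaces derivatives by areas. It is known that the sum of two plane continua has interior points unless they lie on parallel lines [13]. We need the following quantitative relative of that fact, for which no novelty is claimed.

**Lemma 4:** For continuous curves $\gamma_1,\gamma_2:[0,1]\to\mathbb R^2$, the set $\{\gamma_1(s)+\gamma_2(t):s,t\in[0,1]\}$ has area at least

$$\big|\det\big(\gamma_1(1)-\gamma_1(0),\ \gamma_2(1)-\gamma_2(0)\big)\big|.$$

*Proof:* Let $L$ be the matrix with the two displayed columns. We may assume that it is invertible. Extend the curves to $\mathbb R$ by $\gamma_i(t+1)=\gamma_i(t)+\gamma_i(1)-\gamma_i(0)$. For $x=(s,t)$ we then have $\gamma_1(s)+\gamma_2(t)=Lx+R(x)$, with $R$ bounded and continuous.

For each $\zeta\in\mathbb R^2$, the map $x\mapsto L^{-1}(\zeta-R(x))$ has a fixed point by Brouwer's theorem. Hence the extended sum is onto. The translates of the original compact sum by the lattice $L\mathbb Z^2$ therefore cover the plane, so its area is at least $|\det L|$. □

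*Proof of Theorem 4:* The image under $G$ of Lebesgue measure on $\mathcal Y$ is finite and has no atoms. Its distribution function is uniformly continuous, so $Q(\eta)\to0$ as $\eta\to0$. Also $\varepsilon_m\to0$ on $\Omega_0$. It remains to prove (21).

For large $m$, every cell has mass at least $p_0|I|/q_m\ge q_m^{-2}$. By (3) every box is heavy, and Lemma 1 gives

$$|Z_m(B)-F(x)|\le\varepsilon_m,\qquad x\in\overline B.\tag{22}$$

Consider the candidate formed by $(d_j)_{j\le r_m}$ and the normalized piecewise linear interpolant of $f$. If its intervals $Y(B)$ and $Y(B')$ meet, there are $x\in\overline B$ and $x'\in\overline{B'}$ at which the sums formed with the unnormalized interpolant have a common value $y$. Both $F(x)$ and $F(x')$ are within $\varepsilon_m$ of $G(y)$. By (22), this candidate has $D_m\le4\varepsilon_m$.

The same bound holds for the minimizer, which we denote by $(\delta,g)$. Using (22) again, for $x,x'\in I^{r_m+1}$ we obtain

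$$\sum_j\delta_jg(x_j)=\sum_j\delta_jg(x_j')\quad\Longrightarrow\quad|F(x)-F(x')|\le6\varepsilon_m.\tag{23}$$

Put $\eta_m=Q(6\varepsilon_m)/(\max_If-\min_If)$. For $1\le j\le r_m$, consider the compact set

$$W_j=\big\{\big(f^\circ(s)+d_jf^\circ(t),\ g(s)+\delta_jg(t)\big):s,t\in I\big\}.$$

Apply (23) with all coordinates except $x_0$ and $x_j$ fixed. It shows that each horizontal section of $W_j$ has measure at most $\eta_m$. The second coordinate ranges over an interval of length $1+|\delta_j|$. Hence $W_j$ has area at most $(1+|\delta_j|)\eta_m$.

Write $g[s,s']=g(s')-g(s)$, and similarly for $f^\circ$. Apply Lemma 4 to the curve $(f^\circ,g)$ between $s$ and $s'$, and the curve $(d_jf^\circ,\delta_jg)$ between $t$ and $t'$. For all $s,s',t,t'\in I$, we get

$$\big|\delta_jf^\circ[s,s']\,g[t,t']-d_j\,g[s,s']\,f^\circ[t,t']\big|\le(1+|\delta_j|)\eta_m.\tag{24}$$

Choose $t_0,t_1$ with $f^\circ(t_0)=0$ and $f^\circ(t_1)=1$, and put $\lambda=g[t_0,t_1]$. We claim that some pair $(s,s')$ satisfies $|f^\circ[s,s']\,g[s,s']|\ge1/6$. If $|\lambda|\ge1/3$, take $(t_0,t_1)$. Otherwise one of the numbers $0,1$ is at distance at least $1/3$ from both $g(t_0)$ and $g(t_1)$. Let $g$ attain that number at $s$. Since $f^\circ(s)$ is at distance at least $1/2$ from $f^\circ(t_0)$ or from $f^\circ(t_1)$, the claim follows.

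Using this pair for both $(s,s')$ and $(t,t')$ in (24) gives $|\delta_j-d_j|\le6(1+|\delta_j|)\eta_m$. Once $\eta_m\le1/12$, it follows that

$$1+|\delta_j|\le2(1+|d_j|),\qquad|\delta_j-d_j|\le12(1+|d_j|)\eta_m.\tag{25}$$

This bounds the first term of (21).

Now fix $j\ge1$ with $d_j\ne0$, and take $(t,t')=(t_0,t_1)$ in (24). By (25),

$$|d_j|\,\big|\lambda f^\circ[s,s']-g[s,s']\big|\le14(1+|d_j|)\eta_m.$$

Thus $g=g(t_0)+\lambda f^\circ+O(\eta_m)$ uniformly on $I$. Both $g$ and $f^\circ$ have minimum $0$ and maximum $1$. Comparing extrema shows that $g=f^\circ+O(\eta_m)$ if $\lambda\ge0$, and $g=1-f^\circ+O(\eta_m)$ otherwise. □

## V. Examples

The following examples illustrate the conditions of the theorems.

*Example 1 (an unknown device after Gaussian noise):* Let $z_k=h(y_k+e_k)$, where $h$ is unknown, bounded, measurable and not a.e. constant. Let $\{e_k\}$ be stationary Gaussian and independent of the input, with positive variance and absolutely summable covariances.

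Gebelein's inequality [14] states that the absolute correlation of square integrable functions of two jointly Gaussian variables is at most that of the variables themselves. Hence A2) holds. The response $G(y)=Eh(y+e_1)$ is entire. Gaussian convolution is injective on bounded functions, so $G$ is nonconstant, and it is periodic only if $h$ is a.e. periodic. In particular, its level sets have measure zero. Every such device therefore meets the sensor conditions of Theorem 4, and every aperiodic one meets those of Theorem 2. This includes $h(t)=\mathbf 1_{[|t|>1]}$, which reports one bit and discards the sign.

If $h(t)$ is the fractional part of $t$, then B3) holds for $d=(1,-1/\sqrt2)$. It fails for $d=(1,-1/2)$, the coefficients used in the examples of [1]. The nonlinearities in those examples are continuous, so Theorem 4 still identifies them. The competing nonlinearity supplied by Theorem 3 is discontinuous.

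*Example 2 (one bit and an unknown noise law):* Let $z_k=\mathbf 1_{[y_k+e_k\le T]}$ with an unknown fixed threshold $T$. Let the $e_k$ be iid and independent of the input, with an unknown, continuous and strictly increasing distribution function. Then $G$ is continuous and strictly decreasing, so the sensor and noise conditions of Theorem 4 hold. The noise needs neither a density nor any moment.

*Example 3 (a jump hidden by a smooth sensor):* Let $d=(1,1)$, let $u_k$ be uniform on $[-1,1]$, and put $f_T(x)=x+T\mathbf 1_{[x>0]}$. For $T=3$ the output lies in $[-2,0]\cup[2,4]\cup[6,8]$. Let $\tilde G$ be a strictly increasing $C^\infty$ function equal to $y$, $y-1$ and $y-2$ on these three intervals.

Then $f_3$ with the sensor $\tilde G$ gives the same observations as $f_2$ with the identity sensor. Both systems satisfy B1)–B3), but $f_3$ is not affine in $f_2$. Thus analyticity in Theorem 2 cannot be replaced by infinite differentiability, and continuity of $f$ in Theorem 4 cannot be replaced by piecewise continuity.

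## VI. Concluding Remarks

For the iid inputs considered here, the almost sure identification proved in [1] does not depend on a linear sensor.

i) With a known, continuous and strictly monotone response, the coefficients and $f(u)$ are recovered under the assumptions of [1], without the condition $\rho\ne0$ as long as $f(u_1)$ is not constant.

ii) With an unknown nonconstant analytic response and finite order, B1)–B3) are necessary and sufficient for identification up to the scale and offset of a bounded measurable $f$.

iii) For a continuous nonconstant $f$ and a summable impulse response satisfying B1), it is enough that the unknown response be continuous with level sets of measure zero.

We have not shown that the alternative a) or b) in Theorem 2 can be removed. Optimal rates, efficient minimization of (5) and (8), and responses with flat parts also remain to be studied.
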